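# Global Convergence of the GALR PCA Algorithm in Its Chaotic Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized adaptive learning rate (GALR) PCA algorithm is known to converge when its gain satisfies $0<\xi<0.8$. For $\xi>1$ all its fixed points are unstable, and for $1<\xi<2$ the length of the weight vector moves chaotically. We prove that the algorithm nevertheless learns. If its normalizing factor carries an arbitrarily weak random dither of full support, then for every $0<\xi<2$ and every initial vector with a nonzero principal component, the direction converges almost surely to a principal eigenvector. For $\xi>2$ this fails. We compute the exact exponential rate and find that the chaotic gain $\xi$ is exactly as fast as the stable gain $2-\xi$. Without dither, the same law holds with probability tending to one as the initial angle tends to zero. The dither cannot be removed from the global theorem, because for some gains and correlation matrices there are attracting cycles that never approach an eigenvector.

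**Keywords:** GALR PCA Algorithm, DDT Method, Global Convergence, Chaos, Cauchy Distribution

## 1. Introduction

Oja's rule [1] extracts a principal component with a single linear neuron. Its learning rate should stay away from zero, and it should not have to be tuned to the unknown data. Zufiria [2] introduced the deterministic discrete time (DDT) method to study learning rates that do not vanish. Yi et al. [3] proved convergence for constant rates that are small compared with the reciprocal of the largest eigenvalue. Lv et al. [4] removed this dependence on the data by using an adaptive rate. Zhu, Ye and Kuang [5] generalized that rule to the GALR algorithm and proved global convergence for gains $0<\xi<0.8$. The monograph [6] collects many analyses of this kind.

After a change of variables, the GALR algorithm is the rank-one symmetric case of scaled gradient descent [7]. In that language, Jedra and Shah [8] proved global linear convergence for $\xi=1/2$, and Li et al. [9] studied gains up to $1$.

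These convergence results all concern gains at which the desired fixed point is stable. Much less is known past the stability limit. Lv and Yi [10] exhibited chaos in a related PCA rule. Lu, Diakonikolas and Wang [11] analyzed gradient descent on the sphere with unstable steps, and recovered eigenvectors from the resulting orbits of period two. We know of no global convergence theorem for a PCA learning rule in a chaotic regime.

This paper asks for which gains the GALR algorithm finds the principal direction, whatever the initial value. We obtain three answers.

- With a weak dither, the direction converges globally for all $0<\xi<2$, at a rate that is invariant under $\xi\mapsto2-\xi$. It does not converge to the principal direction for $\xi>2$ (Theorems 1 and 2).
- Without dither and for $1<\xi<2$, most initial vectors near the principal eigenspace converge in direction, at the rate of the gain $2-\xi$ (Theorem 3).
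- Without dither, convergence from almost every initial vector is false in general (Theorem 4).

Several tools come from other areas. The action of Boole-type maps on Cauchy laws is classical [12], and Umeno and coauthors used it to compute ordinary and conditional Lyapunov exponents [13] [14]. The study of growth rates through occupation measures comes from stochastic persistence theory [15]. Absorbing a decaying perturbation into the noise is the idea of asymptotic coupling [16]. Theorem 3 is a singular instance of the principle of [17] that a negative transverse exponent gives a basin of positive measure. Theorem 4 uses the rescaling of return maps to quadratic maps [18].

## 2. Oja's Algorithm, the GALR Algorithm and the Stability Limit

### 2.1. Oja's Algorithm

Let $C\ne0$ be the correlation matrix of an input in $\mathbb R^n$. The DDT system of Oja's rule is

$$w(k+1)=w(k)+\eta\,[\,Cw(k)-w^T(k)Cw(k)\,w(k)\,].$$

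Let $\sigma=\lambda_1>\dots>\lambda_d\ge0$ be the distinct eigenvalues of $C$, and let $E_j$ be the orthogonal projections onto the eigenspaces. Denote the principal eigenspace by $V_\sigma$ and the angle between $w(k)$ and $V_\sigma$ by $\theta(k)$.

### 2.2. GALR Algorithm

Let $A=aC+bI$ with $a,b\ge0$ and $a+b>0$, and put $s_k=w^T(k)Aw(k)$. The GALR algorithm [5] with gain $\xi>0$ is

$$w(k+1)=w(k)+\frac{\xi}{s_k}\,[\,Cw(k)-s_kw(k)\,].\tag{1}$$

The choice $A=C$ gives the algorithm of [4].

### 2.3. Stability Limit

At every fixed point of (1), the derivative in the radial direction is $1-2\xi$. So no fixed point is stable when $\xi>1$.

Moreover, (1) multiplies $E_jw(k)$ by $1-\xi+\xi\lambda_j/s_k$. For $\xi>1$ the principal component need not have the largest multiplier. It is even annihilated when $s_k=\xi\sigma/(\xi-1)$. The monotonicity on which the proofs in [4] [5] rest is therefore lost.

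## 3. The GALR PCA Algorithm with Dither

### 3.1. Algorithm Formulation

We replace $s_k$ in (1) by $\omega_ks_k$, where the $\omega_k$ are independent copies of a positive random variable $\omega$, called the dither:

$$w(k+1)=(1-\xi)\,w(k)+\frac{\xi\,Cw(k)}{\omega_k\,w^T(k)Aw(k)}.\tag{2}$$

Throughout Section 3 we make the following assumption.

**(D)** The variable $\zeta=\ln\omega$ has an everywhere positive density $f$ of bounded variation, and $\mathbb Ee^{c|\zeta|}<\infty$ for some $c>0$.

For example, $\zeta$ may be Gaussian with arbitrarily small variance. Another example is $\omega=\chi_B^2/B$. It arises when $A=C$, the input is Gaussian, and $s_k$ is estimated by averaging $B$ squared outputs of the neuron. The product $Cw(k)$ is kept exact, as in the DDT method.

For $\xi=1$, the directions of (2) are those of the power method. For $\xi\ne1$ put

$$\alpha=|1-\xi|,\qquad z_k=(\pm1)^k(\xi\sigma)^{-1/2}A^{1/2}w(k),\qquad u_k=\|z_k\|.$$

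Here and below, the upper sign refers to $\xi<1$ and the lower sign to $\xi>1$. In the lemmas and proofs we replace $C$ by $C/\sigma$, so that $\lambda_1=1$. Then (2) becomes

$$z_{k+1}=m_k(C)\,z_k,\qquad m_k(\lambda)=\alpha\pm\frac{\lambda}{\omega_ku_k^2},\tag{3}$$

and

$$\|E_jw(N)\|=\|E_jw(0)\|\prod_{k<N}|m_k(\lambda_j)|.\tag{4}$$

Almost surely no factor $m_k(\lambda_j)$ vanishes, so (3) is a Markov chain on $\mathbb R^n\setminus\{0\}$.

We write $\mathcal F_k$ for the history before $\omega_k$ is drawn and $\lambda_+$ for the smallest positive eigenvalue. The letter $K$ denotes constants independent of $k$. We use the martingale strong law in the following form: if $Y_k$ is $\mathcal F_{k+1}$-measurable and $\sup_k\mathbb EY_k^2<\infty$, then

$$\frac1N\sum_{k<N}\big(Y_k-\mathbb E[Y_k\mid\mathcal F_k]\big)\to0\quad\text{almost surely}.\tag{5}$$

The first lemma is classical. It turns the lower sign in (3) into the upper one.

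**Lemma 1.** Let $X$ be a standard Cauchy variable, and let $\alpha,g>0$ and $\beta\ge0$. Then $\alpha gX-\beta/(gX)$ has the law of $(\alpha g+\beta/g)X$, and

$$\mathbb E\ln\Big|\alpha-\frac{\beta}{g^2X^2}\Big|=\ln\Big(\alpha+\frac\beta{g^2}\Big).$$

**Proof.** The law of $gX$ is the Poisson kernel of the upper half-plane at $ig$. The map $h(x)=\alpha x-\beta/x$ preserves this half-plane, so $e^{ith}$ is bounded and holomorphic there for $t>0$. Hence

$$\mathbb Ee^{ith(gX)}=e^{ith(ig)}=e^{-t(\alpha g+\beta/g)},$$

which proves the first claim. The Poisson formula also gives $\mathbb E\ln|gX-t|=\frac12\ln(g^2+t^2)$ for real $t$. Apply it to the factors of $\alpha-\beta/x^2=\alpha(x-t)(x+t)/x^2$, where $t=\sqrt{\beta/\alpha}$. □

### 3.2. Boundedness in the Mean

In the chaotic regime the trajectories have neither an upper bound nor a positive lower bound. Moment bounds take their place. In Lemmas 2–6 we assume $0<\alpha<1$.

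The inequality $|x-y|\ge\sqrt{xy}\,|\ln(x/y)|$ for positive $x,y$ gives, for either sign and every $x>0$,

$$\sqrt{\alpha x}\;e^{-\zeta/2}\,\big|\zeta+\ln(\alpha/x)\big|\ \le\ \Big|\alpha\pm\frac x\omega\Big|\ \le\ \alpha+xe^{-\zeta}.\tag{6}$$

**Lemma 2.** Let $q=\min\{c/2,1/8\}$. If $Cz_0\ne0$, then $\sup_k\mathbb E(u_k^{2q}+u_k^{-2q})<\infty$, and almost surely

$$\sup_N\frac1N\sum_{k<N}(u_k^q+u_k^{-q})<\infty.$$

**Proof.** Consider the component of $z_k$ in the range of $C$. Let $v_k$ be its norm and $\rho_k\in[\lambda_+,1]$ its Rayleigh quotient. The component in the kernel is multiplied by $\alpha$ at each step, so $v_k\le u_k\le v_k+\alpha^ku_0$. Projecting (3) onto the range component of $z_k$ gives

$$v_{k+1}\ge v_k\,\big|\alpha\pm\rho_k/(\omega_ku_k^2)\big|.$$

Let $p\in\{q,2q\}$. Since $f$ is bounded and $2p<1$, we have $\sup_t\mathbb E|\zeta+t|^{-2p}<\infty$. By (6) and the Cauchy–Schwarz inequality,

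$$\mathbb E[v_{k+1}^{-p}\mid\mathcal F_k]\le K(u_k/v_k)^p\le K+K\alpha^{kp}v_k^{-p}.\tag{7}$$

The triangle inequality in (3) gives

$$u_{k+1}^p\le\alpha^pu_k^p+(\omega_ku_k)^{-p}.\tag{8}$$

Taking expectations in (7) bounds $\mathbb Ev_k^{-p}$, and hence $\mathbb Eu_k^{-p}$. Then (8) bounds $\mathbb Eu_k^p$.

The series $\sum_k\alpha^{kq}v_k^{-q}$ has finite mean. So (5) and (7) bound the time averages of $v_k^{-q}$, and hence those of $u_k^{-q}$. By (5) again, the time averages of $(\omega_ku_k)^{-q}$ are bounded. Summing (8) bounds those of $u_k^q$. □

Define

$$\ell(x)=\mathbb E\ln|\alpha\pm x/\omega|,\qquad \nu_N=\frac1N\sum_{k<N}\delta_{z_k}.$$

**Lemma 3.** If $Cz_0\ne0$, the following statements hold almost surely.

1. The sequence $(\nu_N)$ is tight on $\mathbb R^n\setminus\{0\}$.
2. Every limit point $\nu$ is a stationary law of (3) carried by the range of $C$.
3. Along every subsequence with $\nu_N\to\nu$, and for every $j$,

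$$\frac1N\sum_{k<N}\ln|m_k(\lambda_j)|\to\int\ell\big(\lambda_j/\|z\|^2\big)\,d\nu(z).$$

**Proof.** Tightness follows from Lemma 2. The limit points are carried by the range because the kernel component tends to zero.

Let $\mathcal P$ be the transition operator. By dominated convergence it preserves bounded continuous functions. For such a function $\varphi$, (5) gives $\int(\mathcal P\varphi-\varphi)\,d\nu_N\to0$. Using a countable family of $\varphi$ that determines measures, we conclude that every limit point is stationary.

The third statement is trivial if $\lambda_j=0$. For $x>0$, (6) gives

$$\mathbb E\ln^2|\alpha\pm x/\omega|\le K(1+\ln^2x).\tag{9}$$

Thus $\ell$ is continuous on $(0,\infty)$ by uniform integrability, and $|\ell(x)|\le K(1+|\ln x|)$. By (9) and Lemma 2, we may use (5) to replace $\ln|m_k(\lambda_j)|$ by $\ell(\lambda_j/u_k^2)$. Lemma 2 also makes this function uniformly integrable with respect to the $\nu_N$, so we may pass to the limit. □

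### 3.3. The Reflection Law

If $z_0$ lies in the eigenspace of $\lambda_i>0$, then $u_k/\sqrt{\lambda_i}$ follows the scalar chain

$$u\ \mapsto\ \big|\alpha u\pm1/(\omega u)\big|.\tag{10}$$

**Lemma 4.** For each sign, (10) has a unique stationary law. Let $g$ have the stationary law for the upper sign, and let $g,\omega,X$ be independent. Define

$$\Lambda_\alpha(\lambda)=\mathbb E\ln\Big(\alpha+\frac{\lambda}{\omega g^2}\Big),\qquad\lambda\ge0.\tag{11}$$

1. The stationary law for the lower sign is that of $g|X|$.
2. For both signs, $\mathbb E\,\ell(\lambda/u^2)=\Lambda_\alpha(\lambda)$ when $u$ has the stationary law.
3. The function $\Lambda_\alpha$ is strictly increasing on $[0,\infty)$, and $\Lambda_\alpha(1)=0$.
4. If $\omega$ is replaced by $\omega^\eta$ and $\eta\downarrow0$, then $\Lambda_\alpha(\lambda)\to\ln(\alpha+(1-\alpha)\lambda)$.

**Proof.** Lemmas 2 and 3 with $n=1$ give a stationary law under which $u^q+u^{-q}$ is integrable. From any state $u$, the transition density is positive on $(\alpha u,\infty)$. So no two stationary laws are mutually singular. If two were different, the normalized positive and negative parts of their difference would be such a pair. This proves uniqueness.

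Put $g'=\alpha g+1/(\omega g)$, which has the same law as $g$. Condition on $(g,\omega)$ and apply Lemma 1. With $\beta=1/\omega$, it shows that the lower-sign chain sends $g|X|$ to a variable distributed as $g'|X|$. This is statement 1. With $\beta=\lambda/\omega$ it gives statement 2, the use of Fubini's theorem being justified by (9).

Monotonicity is visible in (11), and $\Lambda_\alpha(1)=\mathbb E\ln(g'/g)=0$. Subtracting this from (11) gives

$$\Lambda_\alpha(\lambda)=\mathbb E\ln\big(\lambda+(1-\lambda)\,\alpha g/g'\big),\qquad 0<\alpha g/g'<1.\tag{12}$$

For statement 4, the bound $g'\ge2\sqrt{\alpha/\omega^\eta}$ and (8) bound $\mathbb E(g^q+g^{-q})$ uniformly in $\eta\le1$. Every weak limit of the law of $g$ is invariant under $x\mapsto\alpha x+1/x$. This map strictly decreases distances in the coordinate $\ln x$ and fixes $(1-\alpha)^{-1/2}$, so all its orbits converge to that point. Hence $g/g'\to1$ in probability. For $\lambda>0$, apply bounded convergence in (12). For $\lambda=0$, (11) equals $\ln\alpha$. □

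### 3.4. Global Convergence

Lemma 4 describes the motion inside the eigenspaces. The next two lemmas show that there is no other stationary behavior.

**Lemma 5.** Let $z_0\ne0$ lie in the range of $C$, and let $i$ be the smallest index with $E_iz_0\ne0$. With positive probability, $\|E_iz_k\|/\|z_k\|\to1$.

**Proof.** Put $\tau_k=\ln(\omega_ku_k^2)$. The trajectory is a function of the sequence $(\tau_k)$, because $z_{k+1}=(\alpha I\pm e^{-\tau_k}C)z_k$. Consider two laws $P$ and $Q$ for this sequence, with conditional densities

$$p_k(\tau)=f\big(\tau-\ln\|z_k\|^2\big),\qquad q_k(\tau)=f\big(\tau-\ln\|E_iz_k\|^2\big).$$

The law $P$ is that of the algorithm. Under $Q$, the component $E_iz_k$ is itself a trajectory of (3) inside an eigenspace, and its multipliers act on all the other components. By Lemmas 3 and 4, $Q$-almost surely

$$\frac1N\sum_{k<N}\ln|m_k(\lambda_j)|\to\Lambda_\alpha(\lambda_j/\lambda_i).$$

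This limit is zero for $j=i$ and negative for $j>i$. Therefore $h_k=\ln(\|z_k\|^2/\|E_iz_k\|^2)$ is summable $Q$-almost surely.

Let $\beta_k=\min\{1,p_k(\tau_k)/q_k(\tau_k)\}$, which is positive. Since $f$ has bounded variation,

$$\mathbb E_Q[1-\beta_k\mid\mathcal F_k]\le\int|f(t-h_k)-f(t)|\,dt\le Kh_k.$$

A series of nonnegative adapted variables converges almost surely on the event where the series of their conditional means converges. Thus $\sum_k(1-\beta_k)<\infty$, and $\beta_\infty=\prod_k\beta_k>0$, $Q$-almost surely.

For every $D\in\mathcal F_N$,

$$P(D)=\mathbb E_Q\Big[1_D\prod_{k<N}\frac{p_k(\tau_k)}{q_k(\tau_k)}\Big]\ge\mathbb E_Q[1_D\,\beta_\infty].$$

By the monotone class theorem, the inequality $P(D)\ge\mathbb E_Q[1_D\beta_\infty]$ holds for all events $D$. Taking $D=\{h_k\to0\}$ gives $P(D)\ge\mathbb E_Q\beta_\infty>0$. □

**Lemma 6.** Let $\nu$ be a stationary law of (3) carried by the range of $C$. Then $\nu$ is carried by the union of the eigenspaces. If $c_i$ is the mass it gives to the eigenspace of $\lambda_i>0$, then for all $\lambda\ge0$,

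$$\int\ell\big(\lambda/\|z\|^2\big)\,d\nu(z)=\sum_ic_i\,\Lambda_\alpha(\lambda/\lambda_i).$$

**Proof.** Let $\psi(z)$ be the distance from $z/\|z\|$ to the union of the eigenspaces, and run the chain with initial law $\nu$. Fix $\delta>0$. By Poincaré recurrence, almost every trajectory with $\psi(z_0)>\delta$ has $\psi(z_k)>\delta$ infinitely often. By Lemma 5, however, $\psi(z_k)\to0$ with positive probability from every initial point. Hence $\nu(\psi>\delta)=0$.

The punctured eigenspaces are disjoint and invariant, so the restriction of $\nu$ to each of them is stationary. The formula now follows from Lemma 4. □

We set $\Lambda_0(\lambda)=\ln\lambda$.

**Theorem 1.** Suppose that (D) holds, $0<\xi<2$ and $w(0)\notin V_\sigma^\perp$. Almost surely, the trajectory of (2) satisfies

$$\lim_{k\to\infty}\frac1k\ln\frac{\|E_jw(k)\|}{\|E_1w(k)\|}=\Lambda_{|1-\xi|}(\lambda_j/\sigma)<0\tag{13}$$

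for every $j\ge2$ with $E_jw(0)\ne0$. In particular, the line spanned by $w(k)$ converges exponentially fast to the line spanned by $E_1w(0)$, and the gains $\xi$ and $2-\xi$ have the same rate.

If $1<\xi<2$, the empirical distribution of $s_k$ converges almost surely to the law of $\xi\sigma g^2X^2$. Consequently $\liminf s_k=0$ and $\limsup s_k=\infty$.

**Proof.** The case $\xi=1$ is the power method. Otherwise, fix a trajectory for which Lemma 3 holds. By (4), Lemma 3 and Lemma 6, every limit point of the sequence in (13) has the form

$$\sum_ic_i\,\big[\Lambda_\alpha(\lambda_j/\lambda_i)-\Lambda_\alpha(\lambda_1/\lambda_i)\big],\qquad c_i\ge0,\quad\sum_ic_i=1.\tag{14}$$

There are finitely many brackets, and each is negative because $\Lambda_\alpha$ is strictly increasing. So all the ratios in (13) tend to zero.

It follows that every limit point of $(\nu_N)$ is carried by $V_\sigma$. Thus $c_1=1$, and (14) equals $\Lambda_\alpha(\lambda_j/\lambda_1)$. The empirical distribution of $u_k$ converges to the stationary law of (10). Since $s_k=\xi\sigma u_k^2$, the last assertions follow from Lemma 4. □

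### 3.5. Gains Larger Than Two

**Theorem 2.** Suppose that (D) holds, $\xi>2$ and $0<\theta(0)<\pi/2$. Almost surely, $\|w(k)\|\to\infty$ and $\theta(k)$ converges to a positive limit.

**Proof.** Now $\alpha>1$. We first check that $u_k$ reaches any level $M$ almost surely. If $z_0$ has a kernel component, that component grows like $\alpha^k$. Otherwise $u_{k+1}\ge\lambda_+/(\omega_ku_k)-\alpha u_k$. This is at least $M$ whenever $u_k\le M$ and $\omega_k\le\lambda_+/((1+\alpha)M^2)$, and the latter event has a fixed positive probability.

Put $\beta=(1+\alpha)/2$. Suppose that $u_k\ge M$ and

$$1/\omega_{k+l}\le(\alpha-\beta)M^2\beta^{2l}\quad\text{for all }l\ge0.$$

Then $u_{k+l}\ge M\beta^l$ for all $l$, by induction from $u_{k+1}\ge\alpha u_k-1/(\omega_ku_k)$. By (D), the displayed event has probability tending to one as $M\to\infty$. So $u_k$ grows at least geometrically, almost surely.

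By (D) and the Borel–Cantelli lemma, $\ln\omega_k=o(k)$. Hence $\sum_k(\omega_ku_k^2)^{-1}<\infty$, and every product $\prod_k(m_k(\lambda_j)/\alpha)$ converges to a nonzero limit. Now apply (4). □

## 4. The Deterministic System

We return to (1), so $\omega_k=1$, and we assume $1<\xi<2$. Put $g=(1-\alpha)^{-1/2}$. On a principal eigenline, (3) is the generalized Boole map $x\mapsto\alpha x-1/x$. It preserves the law of $gX$ by Lemma 1. Its Lyapunov exponent is $\ln(1+2\sqrt{\alpha(1-\alpha)})>0$ [13].

### 4.1. Convergence through Chaos

**Theorem 3.** Let $1<\xi<2$ and $w(0)=\rho v$, where $v$ is a unit vector and $\rho>0$ is random with a fixed density. As the angle between $v$ and $V_\sigma$ tends to zero, the following statements hold for (1) with probability tending to one.

1. For every $j\ge2$ with $E_jv\ne0$,

$$\lim_{k\to\infty}\Big(\frac{\|E_jw(k)\|}{\|E_1w(k)\|}\Big)^{1/k}=1-(2-\xi)\Big(1-\frac{\lambda_j}{\sigma}\Big).\tag{15}$$

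2. The empirical distribution of $s_k$ converges to the law of $\frac{\xi\sigma}{2-\xi}X^2$.

In particular, both statements hold on a set of initial vectors of positive Lebesgue measure.

**Proof.** *Step 1: coordinates.* Write the signed coordinate of $E_1z_k$ as $g\cot\phi_k$, and define $R_k$ by $u_k^2=(1+R_k)\|E_1z_k\|^2$. The numbers $r_j=\|E_jz_0\|^2/\|E_1z_0\|^2$, $j\ge2$, depend only on $v$ and tend to zero with the initial angle. Define

$$T(\phi,R)=\arg\Big(\alpha\cos^2\phi-\frac{1-\alpha}{1+R}\sin^2\phi+i\sin\phi\cos\phi\Big),$$

$$N_j(\phi,R)=\alpha g^2(1+R)\cos^2\phi-\lambda_j\sin^2\phi,\qquad L_j=2\ln|N_j/N_1|.$$

We take a smooth branch of $T$ on $\mathbb R\times[0,1]$. It satisfies $T(\phi+\pi,R)=T(\phi,R)+2\pi$. Since $m_k(\lambda_j)/m_k(1)=N_j/N_1$, equation (3) reads

$$\phi_{k+1}=T(\phi_k,R_k),\qquad R_k=\sum_{j\ge2}r_j\exp\sum_{l<k}L_j(\phi_l,R_l).\tag{16}$$

The map $T_0=T(\cdot,0)$ has derivative

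$$T_0'(\phi)=\frac{\alpha\cos^2\phi+(1-\alpha)\sin^2\phi}{\alpha^2\cos^2\phi+(1-\alpha)^2\sin^2\phi}\ge\frac1{\max\{\alpha,1-\alpha\}}>1.$$

By Lemma 1 it preserves the uniform law on $\mathbb R/\pi\mathbb Z$. A $C^2$ expanding circle map has a unique absolutely continuous invariant probability, which is ergodic [19]. So the uniform law is ergodic. By Lemma 1, the mean of $L_j(\cdot,0)$ is $2\ln(\alpha+(1-\alpha)\lambda_j)$. Choose $\gamma>0$ so that this is less than $-\gamma$ for all $j\ge2$.

*Step 2: a good set.* Fix $\delta>0$, and write $\psi_k=T_0^k\psi$ and $\kappa_k=M^{-1}(k+1)^{-4}$. The zeros of $N_j(\cdot,0)$ have order at most two. By the Borel–Cantelli lemma and Birkhoff's theorem, there are $M$ and a set $G$ of measure at least $1-\delta$ on which, for all $k$,

$$|N_j(\psi_k,0)|\ge2\kappa_k\quad(j\ge1),\qquad\sum_{l<k}L_j(\psi_l,0)\le M-\gamma k\quad(j\ge2).\tag{17}$$

We may also require that orbits in $G$ are equidistributed and that the averages of each $L_j(\cdot,0)$ along them converge to the mean.

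*Step 3: a truncated system.* Let $\epsilon$ be small, and suppose that $e^{M+1}\sum_jr_j\le\epsilon$. The constants below may depend on $M$, but not on $\epsilon$ or $v$. Modify (16) in two ways:

- at time $l$, replace every $|N_j|$ by $\max\{|N_j|,\kappa_l\}$;
- replace $R_k$ by its minimum with $\epsilon e^{-\gamma k}$.

The modified $L_j$ at time $l$ has Lipschitz constant at most $K_0(l+1)^4$.

Consider two orbits of the modified system with $\phi_0<\phi_0'$. Put $D_k=\phi_k'-\phi_k$ and $\eta_k=\epsilon(k+1)^5e^{-\gamma k}$. Let $J(x,y)=\int_0^1T_0'(x+t(y-x))\,dt$, which is Lipschitz. We claim that for small $\epsilon$ there is $\beta>1$ such that

$$|R_k'-R_k|\le2K_0\eta_kD_k,\qquad D_{k+1}=(1+O(\eta_k))\,J(\phi_k,\phi_k')\,D_k\ge\beta D_k.\tag{18}$$

Assume this before time $k$, with $\epsilon$ so small that $2K_0\eta_l\le1$ for all $l$. The exponents in (16) for the two orbits then differ by at most

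$$\sum_{l<k}2K_0(l+1)^4D_l\le2K_0(k+1)^5D_k.$$

Since $R_k$ and $R_k'$ are at most $\epsilon e^{-\gamma k}$, the first inequality follows. The second follows from it, because $\partial_RT$ is bounded and $\partial_\phi T=T_0'+O(R)$. This proves (18).

*Step 4: shadowing.* We have $|\phi_{k+1}-T_0\phi_k|\le K\epsilon e^{-\gamma k}$, and $T_0^{-1}$ is a contraction of $\mathbb R$. Hence $h(\phi_0)=\lim_kT_0^{-k}\phi_k$ exists, and the orbit $\psi_k=T_0^kh(\phi_0)$ satisfies

$$|\psi_k-\phi_k|\le K\epsilon e^{-\gamma k}.\tag{19}$$

The differences $\psi_k'-\psi_k$ are multiplied at each step by $J(\psi_k,\psi_k')=(1+O(\eta_k))J(\phi_k,\phi_k')$. Also $(\psi_k'-\psi_k)/D_k\to1$, by (19) and $D_k\to\infty$. Comparing with (18), we obtain

$$\frac{h(\phi_0')-h(\phi_0)}{\phi_0'-\phi_0}=\prod_k(1+O(\eta_k))=1+O(\epsilon).$$

Since $h(\phi+\pi)=h(\phi)+\pi$, the map $h$ is a circle homeomorphism. The set $h^{-1}(G)$ has measure at least $(1-\delta)/(1+K\epsilon)$.

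*Step 5: removing the truncation.* Let $\phi_0\in h^{-1}(G)$. For small $\epsilon$, (17) and (19) give

$$|N_j(\phi_k,R_k)|\ge\kappa_k,\qquad\sum_k\big|L_j(\phi_k,R_k)-L_j(\psi_k,0)\big|\le1.$$

So the sum defining $R_k$ is at most $e^{M+1-\gamma k}\sum_jr_j\le\epsilon e^{-\gamma k}$. Neither modification is ever active, and the orbit is a true orbit of (16). It inherits the averages of $(\psi_k)$, which gives both statements.

The exceptional values of $\|E_1z_0\|$ thus have arbitrarily small Cauchy measure. This length equals $\rho$ times a factor bounded away from $0$ and $\infty$. Since $\rho$ has a density, the exceptional probability tends to zero. Fubini's theorem gives the last assertion. □

### 4.2. Spurious Attracting Cycles

We now show that Theorem 3 cannot be extended to almost every initial vector.

**Theorem 4.** Let $A=I$ and $n=2$. There is a nonempty open set of pairs $(\xi,C)$, with $1<\xi<2$ and $C$ positive definite with distinct eigenvalues, for which (1) has an attracting periodic orbit on which $44^\circ<\theta(k)<46^\circ$.

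**Proof.** Take $C=\operatorname{diag}(1+\epsilon,1-\epsilon)$. In the definition of $z_k$ use $1$ in place of $\sigma$, so that (3) holds with this $C$. Let $\mu=\alpha\|z\|^2$ and $r=\ln\tan^2\theta$. Up to the signs of the coordinates, (3) is

$$\mu'=\frac{\alpha^2}{\mu}\Big[(\mu-1)^2+2\epsilon(\mu-1)\tanh\frac r2+\epsilon^2\Big],\qquad r'=r+\ln\frac{(\mu-1+\epsilon)^2}{(\mu-1-\epsilon)^2}.\tag{20}$$

The cycle will start near $\mu=1$, pass close to the origin, jump far out, and descend to $\mu=1$ again.

*Step 1: the gain.* Define $t_0=1$, and define $t_i>1$ by $\alpha^2(t_i-1)^2/t_i=t_{i-1}$. Put

$$\gamma_i=\frac1{t_i-1},\qquad S=\sum_{i\ge1}\gamma_i,\qquad L=\prod_{i\ge1}(1+2\gamma_i).$$

We have $\alpha^{-2}t_{i-1}\le t_i\le\alpha^{-2}t_{i-1}+2$. So $S$ and $L$ are finite and continuous in $\alpha\in(0,1)$. Moreover $S\to0$ as $\alpha\to0$, and $S\to\infty$ as $\alpha\to1$. Since $L\ge1$, we may fix $\alpha$ such that

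$$L\,(4S-6)=1.\tag{21}$$

*Step 2: the return map.* Let $\epsilon^{-2}=t_N+c_0$, where $N\to\infty$ and the constant $c_0$ is chosen below. Start from $\mu=1+\epsilon^2U$ and $r=\epsilon V$. All the following estimates are uniform for $(U,V)$ in bounded subsets of $\mathbb C^2$.

One step of (20) gives

$$\mu=\alpha^2\epsilon^2\big[1+\epsilon^2(U^2+UV-U)+O(\epsilon^4)\big],\qquad r=\epsilon\big[V+4U+O(\epsilon^2)\big].$$

A second step gives $\mu=t_N(1+\epsilon^2U_N)$ and $r=\epsilon V_N$, where

$$U_N=c_0+1-2\alpha^2-(U^2+UV+3U+V)+O(\epsilon^2),\qquad V_N=V+4U-4+O(\epsilon^2).$$

For the next $N$ steps write $\mu=t_i(1+\epsilon^2U_i)$ and $r=\epsilon V_i$, with $i$ decreasing from $N$ to $0$. As long as $U_i$ and $V_i$ are bounded,

$$U_{i-1}=(1+2\gamma_i)U_i+\gamma_iV_i+\gamma_i^2+O(\epsilon^2\gamma_i),\qquad V_{i-1}=V_i+4\gamma_i+O(\epsilon^2\gamma_i).$$

Because $\sum\gamma_i<\infty$, they do remain bounded, and the accumulated error is $O(\epsilon^2)$. The combination $W_i=U_i+V_i/2$ satisfies

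$$W_{i-1}=(1+2\gamma_i)W_i+2\gamma_i+\gamma_i^2+O(\epsilon^2\gamma_i).$$

Hence the return map $(U,V)\mapsto(U_0,V_0)$ converges to

$$F(U,V)=\Big(c_1-L\big(U^2+UV+U+\tfrac V2\big)-2U-\tfrac V2,\ \ V+4U+4S-4\Big),$$

where $c_1-Lc_0$ depends only on $\alpha$. The maps are holomorphic, so their derivatives converge as well.

*Step 3: the fixed point.* Put $U^*=1-S$ and $V^*=2U^*+1$. The second coordinate of $F(U^*,V^*)$ is $V^*$. Choose $c_0$ so that the first is $U^*$. By (21), $L(4U^*+2)=-1$, and therefore

$$DF(U^*,V^*)=\begin{pmatrix}-1&-1/4\\4&1\end{pmatrix}.$$

Both eigenvalues are zero. For large $N$ the true return map thus has an attracting fixed point near $(U^*,V^*)$.

This gives an attracting cycle of (1), whose period may be doubled by the signs. Along it $r=O(\epsilon)$, so $\theta=45^\circ+O(\epsilon)$. The cycle persists under small changes of $\xi$ and $C$. □

An attracting cycle has a neighborhood that still traps orbits under small bounded perturbations. So Theorem 1 would also fail, for these parameters, with a dither confined to a sufficiently short interval around $1$.

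### 4.3. Selection of Parameters $\xi,a,b$

The coefficients $a$ and $b$ do not occur in (3). They change the initial point $z_0$, and hence the transient, but not the asymptotic rate. By (12), $\Lambda_\alpha(\lambda)>\ln\lambda$ whenever $0<\alpha<1$ and $0<\lambda<1$. So $\xi=1$ is the fastest gain in $(0,2)$.

The test matrix of [5] has, up to rounding, the eigenvalues $1.778753$ and $1$. Table 1 gives its contraction factors, computed from (15) for $\xi>1$ and from the linearization at the fixed point for $\xi\le1$.

**Table 1.** Asymptotic contraction of $\tan\theta(k)$ per step.

| $\xi$ | 0.2 | 0.5 | 0.8 | 1 | 1.2 | 1.5 | 1.8 |
|---|---|---|---|---|---|---|---|
| Factor | 0.912 | 0.781 | 0.650 | 0.562 | 0.650 | 0.781 | 0.912 |

## 5. Conclusion

The GALR algorithm loses its stable fixed point at $\xi=1$, but with a weak dither it learns the principal direction for all $0<\xi<2$, from every initial vector outside $V_\sigma^\perp$. The Cauchy statistics of the chaotic length make the rate exactly symmetric about $\xi=1$. The deterministic system obeys the same law near the principal eigenspace, although it can have spurious attractors elsewhere. The results are asymptotic: they do not bound the transient, which can be long when the dither is weak. The endpoint $\xi=2$ and sampling noise in the product $Cw(k)$ are not treated.
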